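# Self-Enforcing Collusion in Scrip Systems: Private Wallets and Private Banks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a scrip system benefit from pooling their money, provided that they trust each other. We determine what they can gain without trust. We work in the large-population model with fixed prices and independent needs and jobs. Colluders cannot verify each other's dealings with the system, but may move money among themselves by any rule, with the help of a committed mediator.

We show that in a Nash equilibrium no finite coalition gains anything, however patient its members are. Approximate equilibria behave differently. For identical agents in steady state who sometimes work and are never exactly indifferent about working, the smallest coalition that can gain a fixed small amount per member in an $\epsilon$-equilibrium has size $\Theta(\log\log(1/\epsilon))$. As $\epsilon\to0$, a large coalition of such agents can match bounded one-time gifts that total nearly its expected money holdings, and no more. A fractional-reserve bank attains this limit. Privacy is essential to these results: if purchases can be verified, two agents with two dollars each can already gain in an exact equilibrium.

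## 1 Introduction

A scrip system discourages free riding by making agents pay for service with a currency that they earn by providing it. The price of this discipline is that an unlucky agent runs out of money while others hold dollars they do not yet need. A group of agents can reduce this waste by sharing a wallet.

Kash, Friedman, and Halpern [15, 16] studied such groups and found that they tend to help both their members and outsiders. They drew two lessons. First, solution concepts that require stability against coalitions [2, 5, 6] seem unsuited to scrip systems, since coalitions profit by deviating. Second, a loan mechanism might deliver the benefits of collusion, if it could be protected from abuse.

That analysis treats a coalition as a single decision maker, although its authors remark that collusion would be hard to keep up. A member can pretend to need money, hide what he has earned, or leave when it is his turn to contribute. On the other hand, a coalition has many tools against this behavior. It can keep accounts, charge interest, demand collateral, run lotteries, issue its own currency, and expel members. Experience with repeated games suggests that patient agents should be able to make some combination of these work.

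We show that they cannot. We consider coalitions that are small relative to the system, that cooperate by sharing money, and whose members deal with the system privately. For every such coalition, every rule for moving money, and every discount factor, each Nash equilibrium gives each member exactly what he would get alone (Theorem 1). Thus threshold strategies do satisfy a strong form of coalition-proofness, once deviations are required to be self-enforcing. The same argument applies to loans. If defaulters can keep using the system, a lender with fixed capital cannot Pareto-improve on giving the capital away (Corollary 1).

Scrip systems are usually analyzed using $\epsilon$-equilibria, so it matters how robust this conclusion is. We show that $c$ colluders gain at most $C^c/\sqrt{\log(1/\epsilon)}$, for a constant $C$. The doubly exponential relation between $c$ and $\epsilon$ is real. In steady state, and barring exact indifference about working, $c$ agents can run a profitable bank that is an $\exp(-e^{\Omega(c)})$-equilibrium (Theorem 2). The bank provides no insurance. It lets its members replace the system's money with their own and spend what is freed. No coalition of any size does better as $\epsilon\to0$, when gains are measured by bounded gifts of money (Theorem 3).

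These results also connect collusion with sybils. If a coalition can tell that money was really spent on service, then two agents can insure each other in an exact equilibrium (Theorem 4). An agent who can stage a purchase from his own sybil removes this possibility.

Other work on scrip and token systems concerns individual incentives, the money supply, and the choice of volunteer [4, 12, 14, 20]. The closest ideas come from economics.

- When incomes are observable, patient agents can share risk without commitment [17], even if they can save secretly [1].
- Allen [3] and Cole and Kocherlakota [9] showed that hidden income together with hidden saving can reduce optimal insurance to borrowing and lending. Their contracts are enforceable, so credit survives.
- Bulow and Rogoff [8] showed that a borrower who can save after defaulting will not repay, provided that the present value of his income is finite.

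Our analysis of a single member builds on the last two ideas. However, scrip pays no interest, so there is no present-value budget to appeal to. At such low rates, Hellwig and Lorenzoni [13] showed that debt in a competitive market *can* be self-enforcing, as a bubble. The main issue is therefore whether a finite group can sustain a bubble. Tirole [19] ruled out bubbles among finitely many traders in an asset market. We have no market prices, the mechanism is arbitrary, and members may hold different beliefs, so we use a different argument, based on a run of requests.

Our bank combines Edgeworth's account of fractional reserves [10] with the observation that a bubble that may burst must pay a premium [7]. Treating collusion as a mechanism subject to incentive constraints follows Laffont and Martimort [18], and our mediators are those of communication equilibrium [11], extended to hold money.

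## 2 Model

We use the description of an agent's environment that underlies Theorem 1 of [15]. The system is large, and an agent sees it only through his opportunities to spend and to earn. His *type* is a tuple $(\alpha,\gamma,\delta,p,q)$ from a finite set $\mathcal T$, where

- $\alpha>0$ is his cost of doing a job;
- $\gamma>0$ is his utility from having a need met;
- $\delta\in(0,1)$ is his discount factor per round;
- $p>0$ is the probability that he has a need that someone will serve for a dollar;
- $q>0$ is the probability that he gets a job if he volunteers, with $p+q<1$.

In [15], $p$ and $q$ are called $p_s$ and $p_e$.

A *coalition* consists of $c$ agents, possibly of different types. Member $i$ starts with $x_i\in\{0,\dots,\bar x\}$ dollars. The $x_i$ are independent and privately known, and may be deterministic. Each round $t=0,1,\dots$ has four steps.

1. Each member decides whether to volunteer.
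2. Independently across members and rounds, each member draws a *need* with probability $p$, an *opening* with probability $q$, and nothing otherwise. A volunteer who draws an opening does a job, losing $\alpha$ and earning a dollar.
3. The coalition holds a *meeting*, which consists of $L$ exchanges. In each exchange, every member sends a mediator a private message and any number of the dollars he holds. The mediator then sends every member a private message and a nonnegative whole number of dollars.
4. A member who has a need and a dollar may spend the dollar and gain $\gamma$.

Only the member himself observes what happens to him in steps 1, 2, and 4. His payoff is the expected discounted sum of his utilities.

**Definition 1.** An *arrangement* consists of a number $L$, a countable set of messages, and a randomized, history-dependent rule for the mediator that never pays out more than the mediator holds. Unless stated otherwise, the mediator starts with no money. An *$\epsilon$-equilibrium* of an arrangement is a strategy profile from which no member can gain more than $\epsilon$ by deviating.

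The mediator is committed to its rule and can hold money in escrow. Direct conversations and transfers are the special case in which it forwards what it receives.

We use the following facts about an agent acting alone. The first two are proved in Lemma 1, and the third follows from detailed balance.

- His optimal payoff $V(x)$ from $x$ dollars is strictly increasing and strictly concave, and $\delta(V(x+1)-V(x))<\gamma$.
- Let $k$ be the least $x$ with $\delta(V(x+1)-V(x))<\alpha$. It is optimal to buy whenever possible and to volunteer exactly when he has fewer than $k$ dollars.
- Under this threshold strategy, the stationary probability of holding $x$ dollars is proportional to $(q/p)^x$, for $0\le x\le k$.

Let $\mu$ be the mean of this stationary distribution. A coalition is *in steady state* if each $x_i$ has the stationary distribution of its type. A type is *strict* if $\delta(V(x+1)-V(x))\ne\alpha$ for all $x$. We write
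$$V_i^g=\mathbb E\,V_i(x_i+g)$$
for the payoff of member $i$ when he is given $g$ dollars and then left alone. His *gain* is his payoff minus $V_i^0$.

**Definition 2.** Threshold play is *immune to self-enforcing collusion* if no member of any finite coalition has a positive gain in any Nash equilibrium of any arrangement.

Coalition-proofness [6] also disregards deviations that some subcoalition would abandon. Here we disregard only those that an individual would abandon.

The model makes three substantive assumptions. First, the coalition does not affect $p$ and $q$, so our theorems concern the large-population model rather than a system with a fixed number of agents. Second, members share money but do not serve each other or pass jobs to each other. This isolates what [15] identifies as the main benefit of collusion. Third, a member who stops cooperating keeps his cash and his access to the system. A coalition has no power to prevent this, and when identities are free, neither does the system operator.

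## 3 Collusion

Suppose that an arrangement makes a member as well off as he would be alone with $F$ dollars. Think of $F$ as his *virtual wealth*. The arrangement benefits the coalition only if total virtual wealth exceeds the real money that the coalition holds.

The next proposition says that a member's virtual wealth must grow, on average, at least as fast as his net earnings from the system. It must grow strictly faster whenever it fails to behave like cash.

For a given member, let $n_t\in\{-1,0,1\}$ be his earnings minus his spending in steps 2 and 4 of round $t$. Let $o_t$ indicate that he has a need in round $t$ that goes unmet. Let $W^*$ be the supremum of his payoff over all his strategies, holding the others fixed. Since he can ignore the mediator, $W^*\ge V^0$.

**Proposition 1.** *Fix an integer $\bar g\ge0$. There are constants $N\in\mathbb N$, $\lambda\in(0,1)$, and $\kappa_0,C_0>0$, depending only on $\mathcal T,\bar x,\bar g$, such that the following holds in every $\epsilon$-equilibrium of every arrangement, whatever the mediator's initial money.*

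*Each member has a process $F_t\in[0,N]$, determined by his history before round $t$. Let $v_t$ indicate that he volunteers in round $t$ although $F_t>k-\lambda$, and put*
$$\eta_t=|F_{t+1}-F_t-n_t|+o_tF_t+v_t .$$

*(a) For each integer $0\le g\le\bar g$ there is an $f\in[1/C_0,C_0]$ such that*
$$\mathbb EF_0-\mathbb Ex-g\ge f\,(W^*-V^g),$$
*where $x$ is his initial money.*

*(b) There are numbers $\bar r_t\ge0$ with $\sum_t\delta^t\bar r_t\le\epsilon$ such that*
$$\mathbb E[F_{t+1}-F_t-n_t]\ge\kappa_0\,\mathbb E\eta_t^2-C_0\bar r_t .$$

The proof is in the appendix. The three terms of $\eta_t$ record three ways in which virtual wealth can differ from cash: it changes without a matching transaction, it fails to buy service, or its owner works although he is at his threshold.

If virtual wealth exceeds real money, then a run of needs exposes the difference, and some $\eta_t$ must be large. By (b), the mere possibility of this forces the difference to grow. It cannot grow forever.

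**Theorem 1.** *In every Nash equilibrium of every arrangement, every member's gain is zero. Thus threshold play is immune to self-enforcing collusion.*

*More generally, there is a constant $C$, depending only on $\mathcal T$ and $\bar x$, such that for $0<\epsilon\le1/2$, every member's gain in an $\epsilon$-equilibrium with $c$ members is at most*
$$\frac{C^c}{\sqrt{\log(1/\epsilon)}} .$$

*Proof.* Let $X_t$ be the money held by the members and the mediator at the start of round $t$, so that $X_{t+1}=X_t+\sum_in_{i,t}$. Put
$$S_t=\sum_iF_{i,t}-X_t,\qquad s_t=\mathbb ES_t\le cN,\qquad Q_t=\sum_i\mathbb E\eta_{i,t}^2 .$$
Let $\delta_*$ and $p_*$ be the least values of $\delta$ and $p$ in $\mathcal T$, and let
$$T=\left\lfloor\frac{\log(1/\epsilon)}{2\log(1/\delta_*)}\right\rfloor .$$
If $\epsilon=0$, let $T$ be arbitrary. Each member has $\sum_{t<T}\bar r_t\le\sqrt\epsilon$, so Proposition 1(b) gives
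$$s_t\ge s_0-C_0c\sqrt\epsilon+\kappa_0\sum_{u<t}Q_u\qquad(t\le T).\tag{1}$$
Write $\sigma=s_0-C_0c\sqrt\epsilon$, and suppose that $\sigma>0$. Then $s_t\ge\sigma$ for all $t\le T$.

Fix $t\le T-N$. Let $A$ be the event that every member has a need in each of rounds $t,\dots,t+N-1$. It is independent of $S_t$ and has probability at least $p_*^{cN}$. On $A$, let $b_i$ be the number of purchases that $i$ makes in these rounds. Nobody earns anything, so $\sum_ib_i\le X_t$. We claim that
$$F_{i,t}\le b_i+\sum_{u=t}^{t+N-1}\eta_{i,u}.$$
If $b_i=N$, this holds because $F_{i,t}\le N$. Otherwise, let $u$ be the first of these rounds in which his need is unmet. Then $F_{i,u}\le\eta_{i,u}$, and $F_{i,j}\le F_{i,j+1}+1+\eta_{i,j}$ for $t\le j<u$. The claim follows.

Summing over members bounds $S_t$ on $A$ by the sum of all the $\eta_{i,u}$. By independence and the Cauchy–Schwarz inequality,
$$p_*^{cN}\sigma\le\mathbb E[S_t\mathbf 1_A]\le\Big(cN\sum_{u=t}^{t+N-1}Q_u\Big)^{1/2}.$$
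Apply this to $\lfloor T/N\rfloor$ disjoint blocks of rounds and substitute into (1):
$$cN\ge s_T\ge\kappa_0\lfloor T/N\rfloor\,\frac{p_*^{2cN}\sigma^2}{cN}.$$
If $\epsilon=0$, this is impossible for large $T$, so $s_0\le0$. If $\epsilon>0$, it gives $s_0\le C_1^c/\sqrt{\log(1/\epsilon)}$ for a suitable constant $C_1$. The same bound holds when $\sigma\le0$, and when $T<N$ it follows from $s_0\le cN$.

Finally, Proposition 1(a) with $g=0$ gives $\sum_i(W_i^*-V_i^0)\le C_0s_0$. Each term is nonnegative and is at least that member's gain, with equality when $\epsilon=0$. ∎

The proof does not require threats to be credible or members to agree about the state of the coalition. The step showing that $s_0\le0$ also allows the mediator to start with money. We can therefore think of the mediator as a lender or an insurer.

**Corollary 1.** *Suppose that the mediator starts with $B$ dollars, and let $g_1,\dots,g_c$ be any nonnegative integers with sum $B$. No Nash equilibrium gives every member $i$ at least $V_i^{g_i}$ and some member more.*

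*Proof.* Take $\bar g=B$. The preceding proof and Proposition 1(a) give
$$0\ge s_0\ge\sum_if_i\,(W_i^*-V_i^{g_i}),$$
with every $f_i>0$. ∎

So, for given opportunities to earn and spend, no schedule of interest rates, collateral, and credit limits makes a loan fund Pareto-superior to a handout of its capital.

## 4 Banks

The run used in Theorem 1 is exponentially unlikely in a large coalition. This suggests that a large coalition can operate a bank. Members deposit their cash, and the bank credits them with more than they deposited, relying on the fact that they rarely all withdraw at once.

A deposit is slightly worse than cash, because the bank might fail. Left uncompensated, this would give members an exponentially small reason to withdraw. The bank can remove that reason entirely by paying an exponentially small rate of interest, which it can afford for exponentially many rounds. Discounting then makes the incentive to deviate doubly exponentially small.

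**Theorem 2.** *Suppose that all types are strict, and fix $\bar g$ and $\zeta>0$. There is a $\kappa>0$ such that the following holds for every sufficiently large coalition in steady state. If integers $0\le g_i\le\bar g$ satisfy*
$$\sum_ig_i\le\sum_i\mu_i-\zeta c,$$
*then some arrangement has an $\exp(-e^{\kappa c})$-equilibrium in which each member $i$ gets at least $V_i^{g_i}-e^{-\kappa c}$.*

*Proof.* Let $D$ be $\bar g$ plus the largest threshold in $\mathcal T$. The hypothesis implies that $D\ge1$. Put
$$\kappa_1=\frac{\zeta^2}{24(D+\bar g+1)^2},\qquad T=\lceil e^{\kappa_1c}\rceil,\qquad\iota=\frac{\zeta}{2D(D+1)T}.$$
Implied constants below depend only on $\mathcal T,\bar g,\zeta$.

*The arrangement.* Member $i$ starts with an account whose balance is $g_i$. At each meeting he names a new balance $b\in\{0,\dots,D\}$, paying in any increase and receiving any decrease. A malformed request has its payment returned and counts as naming the old balance.

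He then wins a prize with probability $\iota b$, independently of everything else. A winner is paid $b+1$ dollars, and his account is closed for good.

If the bank cannot make all of a round's payments, it returns what was paid in during that round, announces that it has failed, and does nothing further. It sends no other information.

*The strategies.* While his account is open, a member treats the sum $w$ of his cash and his balance as his money. He volunteers if $w<k$. At a meeting he keeps one dollar in cash if he has a need and $w\ge1$, and deposits everything else. He buys whenever he can. On this path $w\le D$. After a prize or a failure he plays alone, which is then exactly optimal.

*Incentives if the bank cannot fail.* Call this the ideal problem, and let $W^\circ(w)$ be its value when the account is open. A prize adds one dollar, worth at most $\gamma$, and has probability at most $\iota D$ per round. Hence
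$$V(w)\le W^\circ(w)\le V(w)+\frac{\iota D\gamma}{1-\delta}.$$
On the prescribed path there are three kinds of deviation, up to actions with identical effects.

- A wrong volunteering decision loses at least $q\,|\delta(V(w+1)-V(w))-\alpha|-O(\iota)$.
- Declining to buy, or keeping no cash with which to buy, loses at least $\gamma-\delta(V(w)-V(w-1))-O(\iota)$.
- Depositing too little lowers the chance of a prize by at least $\iota$. If $y$ is his wealth at the end of the round without a prize, this loses at least $\iota\delta(V(y+1)-W^\circ(y))$.

Only finitely many types and wealth levels occur, and the types are strict. So for large $c$ each deviation loses $\Omega(\iota)=\Omega(1/T)$, even when it is followed by optimal play.

*The chance of failure.* Suppose that member $j$ follows his strategy in the ideal problem. Let $\rho_{j,t}$ be his net payment to the bank through round $t$. It equals his balance minus $g_j$ if his account is open, and $-g_j-1$ otherwise. For fixed $t$, these variables are independent and lie in $[-\bar g-1,D]$.

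Until he wins, his balance at the end of a round is the money of a lone agent who started with $x_j+g_j$ dollars. Threshold dynamics preserve order, so this is at least the money of a lone agent who started with $x_j$ and received the same draws. The latter has mean $\mu_j$. Thus, for $t<T$,
$$\mathbb E\rho_{j,t}\ge\mu_j-g_j-(D+1)\iota DT=\mu_j-g_j-\zeta/2 .$$

Fix a member $i$. Let $Z$ be the event that $\sum_{j\ne i}\rho_{j,t}<\bar g+1$ for some $t<T$. This sum has mean at least $\zeta c/2-D$, so for large $c$ the event requires a deviation of at least $\zeta c/4$ from the mean. Hoeffding's inequality gives
$$\Pr(Z)\le Te^{-3\kappa_1c}=O(T^{-2}).$$
Whatever $i$ does, his own net payment is at least $-\bar g-1$. So outside $Z$ the bank does not fail before round $T$.

*Incentives in the real arrangement.* Consider a history of $i$ in a round $t\le T/2$ at which his account is open. All that he has learned about the others is that the bank has survived his past payments. That event contains the complement of $Z$, so conditioning on it does not increase the probability of $Z$.

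Hence, for every continuation strategy, his real and ideal continuation payoffs differ by $O(T^{-2}+\delta^{T/2})=o(1/T)$. This is less than the loss from any deviation. The prescribed action is therefore exactly optimal at every decision on the path up to round $T/2$.

It follows that he can gain only $O(\delta^{T/2})$ by deviating, and that his payoff is at least $V_i^{g_i}-O(T^{-2})$. Take $\kappa=\kappa_1/2$. ∎

Together, Theorems 1 and 2 determine how many agents it takes to collude.

**Corollary 2.** *Consider coalitions in steady state whose members all have the same strict type, with $k\ge1$. For every sufficiently small $\theta>0$, the least $c$ for which some $\epsilon$-equilibrium gives an average gain of at least $\theta$ is $\Theta(\log\log(1/\epsilon))$ as $\epsilon\to0$.*

*Proof.* Theorem 1 requires $C^c\ge\theta\sqrt{\log(1/\epsilon)}$, which gives the lower bound. For the upper bound, note that $\mu>0$. Apply Theorem 2 with $\zeta=\mu/2$, giving one dollar each to $\lfloor c\min(\mu,1)/2\rfloor$ members. The average gain is bounded away from zero, and $\exp(-e^{\kappa c})\le\epsilon$ once $c\ge\kappa^{-1}\log\log(1/\epsilon)$. ∎

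While the bank operates, its members run short of money just as lone agents do. Their benefit comes from spending, once, the dollars that they would otherwise have kept in reserve. One might hope that a more elaborate arrangement could add insurance to this benefit. The next theorem shows that the bank is already optimal.

**Theorem 3.** *Fix $\bar g$ and $\zeta>0$. There is an $\epsilon>0$, depending only on $\mathcal T,\bar x,\bar g,\zeta$, such that the following holds for coalitions of every size. If an $\epsilon$-equilibrium gives each member $i$ at least $V_i^{g_i}-\epsilon$, where $0\le g_i\le\bar g$ are integers, then*
$$\sum_ig_i\le\sum_i\mu_i+\zeta c .$$

*Proof.* We use the notation from the proof of Theorem 1. By Proposition 1(a), $s_0\ge0$ and $s_0\ge\sum_ig_i-C_0c\epsilon$. Since $X_t\ge0$, inequality (1) gives
$$\sum_ig_i\le\sum_i\mathbb EF_{i,t}+2C_0c\sqrt\epsilon\qquad(t\le T).\tag{2}$$
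It also gives $\sum_{u<T}Q_u\le C_2c$, where $C_2=(N+C_0)/\kappa_0$.

Fix a block length $H\le T$. Some block of rounds $t-H,\dots,t-1$, with $t\le T$, has $\sum Q_u\le C_2c/\lfloor T/H\rfloor$. Let $\Lambda_i$ be the sum of $\eta_{i,u}$ over this block. By Cauchy–Schwarz,
$$\sum_i\mathbb E\Lambda_i\le c\,\big(C_2H/\lfloor T/H\rfloor\big)^{1/2}.\tag{3}$$

Fix a member. Let $Y_u$ be the money of a lone threshold agent who receives the same draws and starts from an independent sample of the stationary distribution. Thus $Y_u\le k$ and $\mathbb EY_u=\mu$. We claim that
$$F_t\le Y_t+2\Lambda$$
whenever $\Lambda\le\lambda/3$ and the member has $N$ consecutive needs in the block.

First, there is a time $u\in[t-H,t]$ with $F_u\le\Lambda$. If one of the $N$ needs is unmet, take its round. Otherwise, take the time just after the last of them. For $u\le j\le t$, let $J_j=n_u+\dots+n_{j-1}$, so that $|F_j-J_j|\le2\Lambda$. We show by induction that $J_j\le Y_j$, starting from $J_u=0$.

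- If he buys, then $J$ falls by one and $Y$ falls by at most one.
- If he has an unmet need, then $J_j\le3\Lambda<1$. Hence $J_{j+1}=J_j\le0$.
- If he does a job, then $F_j\le k-\lambda$, because $\Lambda<1$ forces $v_j=0$. Hence $J_j<k$, and $J_{j+1}\le\min(Y_j+1,k)=Y_{j+1}$.
- Otherwise, $J$ is unchanged and $Y$ does not fall.

This proves the claim. When its conditions fail we use $F_t\le N$, so Markov's inequality gives
$$\mathbb EF_t\le\mu+N(1-p_*^N)^{\lfloor H/N\rfloor}+(2+3N/\lambda)\,\mathbb E\Lambda .$$
Choose $H$ so that the middle term is at most $\zeta/2$. Then choose $\epsilon$ so small that the remaining terms in (2) and (3) contribute at most $\zeta c/2$. ∎

Theorem 2 of [15] says that, with one type of agent, a designer can reproduce the benefits of sybils by changing the money supply. Theorems 2 and 3 give a counterpart for self-enforcing collusion. A large coalition can in effect print as much money as its members normally hold, and it can do no better than that.

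## 5 Sybils

So far, a member who asks for a dollar cannot prove that he spent it. This is automatic if payments are private. It can also be true with a public ledger. Friedman, Halpern, and Kash [12] observed that colluders can transfer money through fake transactions. An agent with sybils can use the same device to stage a purchase from himself, and can keep earnings under a name that his partners do not know.

To see that this matters, say that *purchases are verifiable* if, during a meeting, the mediator can spend one of its dollars on service for a member. If the member has a need, it is met and he gains $\gamma$. Otherwise he gains nothing. In neither case can he recover the dollar. Needs, jobs, and wallets remain private.

**Theorem 4.** *Suppose that purchases are verifiable. Any two agents, each of whom starts with at least two dollars with positive probability, have an arrangement with a Nash equilibrium in which both gains are positive.*

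*Proof.* In round 0, each member may deposit two dollars. A deposit is returned at once unless both members make one.

In each of rounds 1 and 2, a member may ask the mediator to buy service for him out of his deposit. In round 2 the mediator then refunds what is left, with one adjustment. If $i$ asked twice and his partner never asked, then with probability $\theta_i$ it moves a dollar from the partner's refund to that of $i$. Choose $\theta_1,\theta_2\in(0,1]$ so that
$$\theta_1p_1^2(1-p_2)^2=\theta_2p_2^2(1-p_1)^2=:\omega .$$
The mediator reveals nothing else and does nothing after round 2.

Suppose that both have deposited and that the partner asks exactly when he has a need. Each additional request lowers a member's refund by either zero or one dollar. So asking without a need cannot help, and neither can paying for a need from his own pocket. Leaving a need unmet loses $\gamma$ and saves at most a dollar, which is worth no more than $\gamma$. Asking truthfully is therefore a best response.

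Next, suppose that a member has $y\ge2$ dollars and no need at the meeting in round 0, and that his partner deposits. He can deposit, ask truthfully, and volunteer as he would alone. The outcome then differs from acting alone only through the adjustment. With probability $\omega$ he gains a dollar when he would have had $y-2$. With probability $\omega$ he loses a dollar when he would have had at least $y$. Since $V$ is strictly concave, he is strictly better off.

Let each member ask truthfully, deposit exactly when this is strictly better given that his partner deposits, and make his other decisions after the round-0 draw optimally. These choices do not depend on how likely the partner is to deposit. The volunteering decisions in round 0 then form a finite game, and we take any equilibrium of it.

Each member deposits with positive probability. Hence each has a strategy with a positive gain, and his equilibrium gain is at least as large. ∎

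Two agents who trust each other can carry out this scheme without verification. So there are real gains to be had in the setting of Theorem 1, and incentives alone prevent them from being realized.

## 6 Conclusion

When members deal with a large scrip system privately, sharing money is never profitable in an exact equilibrium. Requiring deviations to be self-enforcing thus gives a coalitional solution concept that threshold strategies satisfy. With an incentive tolerance of $\epsilon$, profitable coalitions appear at size $\Theta(\log\log(1/\epsilon))$ under the conditions of Corollary 2, and as $\epsilon\to0$ the best they can do is issue money.

For a designer, this suggests that the collusion to watch for is a large custodian of other agents' balances, since it acts like an increase in the money supply. A designer who wants the insurance benefits of collusion needs something more than a loan fund, such as purchases that cannot be faked with sybils.

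Several questions remain open. We have not treated members who serve each other directly, or coalitions large enough to change $p$ and $q$. Our constants also depend on the types, and we do not know how the critical coalition size scales as agents become patient.

## A Using Virtual Wealth

Proposition 1 concerns a single member, who treats the rest of the coalition as a fixed random environment. It rests on three facts.

1. There is a convex map $\Phi$ that takes a lone agent's utility to his utility with one more dollar (Lemma 1). It yields a convex scale $F$ that converts utility into dollars (Lemma 2).
2. In any arrangement, an extra dollar raises a member's utility from $a$ to at least $\Phi(a)$ (Lemma 3). So, measured in dollars, membership is worth at least as much to him when he is rich as when he is poor.
3. It follows that an arrangement can only increase the spread of his future utility, compared with that of a lone agent who is equally well off now. Since $F$ is convex, a larger spread costs more dollars (Lemma 4).

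Privacy enters through the second fact. A richer member can imitate a poorer one, and a member's needs and jobs do not affect how the mediator responds to him.

## B Technical Appendix

Fix a type. Let $\bar V=p\gamma/(1-\delta)$, let $z=\delta p/(1-\delta+\delta p)<1$, and define
$$G(a_-,a,a_+)=p(\gamma+\delta a_-)+(1-p)\delta a+q(\delta a_+-\delta a-\alpha)^+ .$$
Since $q<1-p$, the function $G$ is nondecreasing in each argument.

**Lemma 1.** *There is a convex bijection $\Phi:\mathbb R\to\mathbb R$, with slopes in $[\delta p,z]$, such that*
$$G(\Phi^{-1}(a),a,\Phi(a))=a\quad\text{for all }a,\tag{4}$$
*and $\Phi(a)=\bar V-z(\bar V-a)$ for $a\in[\bar V-\alpha,\bar V]$. There is also an $a_0<\bar V$ such that*
$$\gamma+\delta\Phi^{-1}(a)\ge\delta a\quad\text{for }a\ge a_0,\tag{5}$$
*with equality exactly at $a_0$. A lone agent's value is $V(x)=\Phi^x(a_0)$, and it has the properties listed in Section 2.*

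*Proof.* By the contraction principle, the equations
$$y(0)=a,\qquad y(x)=G(y(x-1),y(x),y(x+1))\quad(x\ge1)$$
have a unique bounded solution. Let $\Phi(a)=y(1)$.

This is the optimal payoff of an agent who starts with one dollar, always buys, and stops with terminal payoff $a$ at the first time $\tau$ that he has no money. Each volunteering policy gives an affine function of $a$ with slope $\mathbb E\delta^\tau$. This slope is at least $\delta p$. It is at most $z$, because he cannot run out before his first need. So $\Phi$ is convex, with slopes in $[\delta p,z]$.

Uniqueness, applied to the shifted solution, gives $y(x)=\Phi^x(a)$. This proves (4). For $a\in[\bar V-\alpha,\bar V]$, substitution shows that $y(x)=\bar V-z^x(\bar V-a)$ is the solution.

The function $a-\Phi^{-1}(a)$ vanishes at $\bar V$ and has slopes at most $1-1/z<0$. Let $a_0$ be the point where it equals $\gamma/\delta$. This gives (5).

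By (4) and (5), $\Phi^x(a_0)$ solves the lone agent's Bellman equation. Indeed, buying is strictly optimal for $x\ge1$, and at $x=0$ the equality in (5) turns the first term of $G$ into the value of an unmet need. The increments of $V$ are positive, and each is at most $z$ times the one before. The threshold rule follows from the last term of $G$. ∎

Choose an integer $M>k$ with $M\ge\bar x+\bar g$ and $V(M-1)\ge\bar V-q\alpha/2$. Let $I=[a_0-\gamma/\delta,\bar V]$. Note that $\Phi(a)\ge a$ on $I$, and that the left endpoint of $I$ is $\Phi^{-1}(a_0)$.

**Lemma 2.** *There is a convex function $F$ on $I$, whose one-sided derivative $F'$ lies between two positive constants, such that*

1. *$F(b)\ge F(a)+F'(a)(b-a)+\kappa_2(b-a)^2$ for all $a,b\in I$, where $\kappa_2>0$;*
2. *$F(V(x))=x$ for $0\le x\le M$, and $F(a_0-\gamma/\delta)=-1$;*
3. *$F(\Phi(a))\le F(a)+1$, with equality if $a\le V(M-1)$.*

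*Proof.* Let $\psi(a)=\log(\bar V-a)/\log z$. For $a<\bar V$, take any $n$ with $\Phi^n(a)\ge\bar V-\alpha$, and put
$$K(a)=\psi(\Phi^n(a))-n+\text{const}.$$
By Lemma 1 this does not depend on $n$, and $K(\Phi(a))=K(a)+1$. Choose the constant so that $K(a_0)=0$.

On a compact interval a single $n$ suffices. The function $\psi$ has positive first and second derivatives, and $\Phi^n$ is convex with slopes at least $(\delta p)^n$. Hence $K$ is increasing and strongly convex on compact intervals.

Let $F=K$ up to $V(M)$. Beyond that point, let $F$ be the second-order Taylor polynomial of $K$ at $V(M)$. Properties 1 and 2 follow. On $[V(M),\bar V)$ we have $K'''=\psi'''>0$, so $F'\le K'$. This gives property 3. ∎

Now fix an arrangement and the strategies of all members but one. Extend them by silence to any records on which they are undefined. Let $h$ be the remaining member's record of what he has sent and received at meetings.

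His draws and initial money are independent of everyone else's, and affect others only through what he sends. So, given $h$ and what he sends next, the distribution of the mediator's reply does not depend on his money, his draws, or his strategy. He therefore faces a discounted Markov decision problem with states $(h,x)$. Let $W(h,x)$ be its value at the start of a round, defined for every $x\ge0$.

A plan for one meeting produces a random new record $h'$ and a net receipt $\ell$. Suppressing $h$, and taking suprema over the plans that he can afford with $x$ dollars, put
$$U(x)=\sup\mathbb E\,W(h',x+\ell),$$
$$R(x)=\sup\mathbb E\max\{\delta W(h',x+\ell),\ \gamma+\delta W(h',x+\ell-1)\}.$$
The second option in the maximum is present only if $x+\ell\ge1$. The Bellman equation is
$$W(h,x)=pR(x)+(1-p)\delta U(x)+q\big(\delta U(x+1)-\delta U(x)-\alpha\big)^+.\tag{6}$$

**Lemma 3.** *For all $h$ and $x$,*
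$$V(x)\le W(h,x)\le\bar V,\qquad W(h,x+1)\ge\Phi(W(h,x)),\tag{7}$$
$$U(x+1)\ge\Phi(U(x)),\qquad R(x)\le\gamma+\delta\Phi^{-1}(U(x)).\tag{8}$$

*Proof.* The functions satisfying (7) form a closed set containing $V$, and (6) defines a contraction. So it suffices to take any $W$ satisfying (7), prove (8) for it, and show that its image $W^+$ under (6) satisfies (7).

A plan that is affordable with $x$ dollars is affordable with $x+1$, and gives the same distribution of $(h',\ell)$. Jensen's inequality then gives $U(x+1)\ge\Phi(U(x))$.

By (5) and (7), both options in the definition of $R$ are at most $\gamma+\delta\Phi^{-1}(W(h',x+\ell))$. Since $\Phi^{-1}$ is concave and increasing, the second part of (8) follows. Also, by setting a dollar aside for the purchase, he can ensure that
$$R(x+1)\ge\gamma+\delta U(x).$$

The bound $W^+\le\bar V$ is immediate, and staying silent shows that $W^+\ge V$. For the remaining inequality, write $a=U(x)$ and $b=U(x+1)=\Phi(a)+d$, where $d\ge0$. Let $d'=\Phi(b)-\Phi^2(a)$, so that $0\le d'\le d$. By the bounds just proved, the monotonicity of $G$, and (4),
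$$W^+(h,x)\le G(\Phi^{-1}(a),a,b)\le a+q\delta d,$$
$$W^+(h,x+1)\ge G(a,b,\Phi(b))\ge\Phi(a)+(1-p)\delta d'.$$
Since $\Phi$ is convex and $\Phi(a)\ge a$,
$$\Phi(a+q\delta d)\le\Phi(a)+q\delta\big(\Phi(a+d)-\Phi(a)\big)\le\Phi(a)+q\delta d'.$$
As $q<1-p$, we conclude that $\Phi(W^+(h,x))\le W^+(h,x+1)$. ∎

We will twice use an elementary inequality. Suppose that a finite sequence $(m_j)$ stays nonnegative once it becomes nonnegative. Let $(f_j)$ be positive and nondecreasing, and let $\pi_j\ge0$. Then
$$\sum_j\pi_jf_jm_j\ge f_*\sum_j\pi_jm_j,\tag{9}$$
where $f_*$ is the value of $f_j$ at the first index with $m_j\ge0$, or the last value if there is none. This holds because $(f_j-f_*)m_j\ge0$ for every $j$.

Now follow the member's actual strategy. Let $W_t$ be the value of $W$ at the start of round $t$. Define
$$F_t=F(W_t),$$
and let $N$ be an integer that is at least $F(\bar V)$.

The function $\Phi(a)-a$ is continuous and decreasing, and is less than $\alpha/\delta$ at $V(k)$. So we can choose $\lambda\in(0,1)$ and $\lambda'>0$ such that
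$$\delta(\Phi(a)-a)\le\alpha-\lambda'\quad\text{whenever }F(a)>k-\lambda.$$

Let $\mathbb E_t$ denote expectation given his information just after he decides whether to volunteer in round $t$. If $u_t$ is his utility in that round, his *regret* is
$$r_t=W_t-\mathbb E_t[u_t+\delta W_{t+1}]\ge0.$$

**Lemma 4.** *There are constants $\kappa_0,C_0>0$, depending only on the type and on $M$ and $\lambda$, such that*
$$\mathbb E_t[F_{t+1}-F_t-n_t]\ge\kappa_0\,\mathbb E_t\eta_t^2-C_0r_t .$$

*Proof.* Write $a=W_t$, and let $x$ be his cash. Let $e=-1$ if he has a need, $e=1$ if he does a job, and $e=0$ otherwise. Let $\pi_e$ be the conditional probability of $e$. Then $n_t=e+o_t$. Put
$$\widetilde W=W_{t+1}-o_t\gamma/\delta\in I,\qquad\Delta=\widetilde W-\Phi^e(a).$$
This treats an unmet need as a purchase followed by a loss of utility:
$$u_t+\delta W_{t+1}=\gamma\mathbf 1_{e=-1}-\alpha\mathbf 1_{e=1}+\delta\Phi^e(a)+\delta\Delta .$$
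By (4), the first three terms on the right have conditional mean at most $a-q\lambda'v_t$. Hence
$$\delta\,\mathbb E_t\Delta\ge q\lambda'v_t-r_t.\tag{10}$$

For $\pi_e>0$, let $m_e=\mathbb E_t[\Delta\mid e]$. By the definitions of $R$ and $U$, we have $m_e\le m_e^*$, where
$$m^*_{-1}=\frac{R(x)-\gamma}{\delta}-\Phi^{-1}(a),\qquad m^*_0=U(x)-a,\qquad m^*_1=U(x+1)-\Phi(a).$$
By (6), $\delta\sum_e\pi_e(m^*_e-m_e)\le r_t$. By (8), $m^*_{-1}\ge0$ implies $m^*_0\ge0$, which in turn implies $m^*_1\ge0$.

Let $\bar f$ be an upper bound on $F'$. Apply (9) to $m^*$, with $f_e=F'(\Phi^e(a))$. Since (10) gives $\sum_e\pi_em_e^*\ge-r_t/\delta$, we obtain
$$\mathbb E_t[f_e\Delta]\ge\sum_e\pi_ef_em_e^*-\bar fr_t/\delta\ge-2\bar fr_t/\delta.\tag{11}$$

Now write $F_{t+1}-F_t-n_t=A_1+A_2+A_3$, where
$$A_1=F(\widetilde W)-F(\Phi^e(a)),\qquad A_2=F(\Phi^e(a))-F(a)-e,\qquad A_3=F(W_{t+1})-F(\widetilde W)-o_t .$$

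*The first term.* We have $|A_1|\le\bar f|\Delta|$. By Lemma 2(1) and (11),
$$\mathbb E_tA_1\ge\kappa_2\mathbb E_t\Delta^2-2\bar fr_t/\delta.$$

*The second term.* By Lemma 2(3), $A_2\in[0,1]$ unless $e=1$ and $a>V(M-1)$, in which case $A_2\in[-1,0]$. If he volunteers, then $\mathbb E_t[u_t+\delta W_{t+1}]\le\bar V-q\alpha$. So volunteering when $a>V(M-1)$ implies that $r_t\ge q\alpha/2$. In all cases,
$$\mathbb E_tA_2\ge\mathbb E_tA_2^2-4r_t/\alpha.$$

*The third term.* It vanishes unless $o_t=1$. The function $b\mapsto F(b)-F(b-\gamma/\delta)$ equals 1 at $a_0$, and by strong convexity its slopes are at least $2\kappa_2\gamma/\delta$. Hence
$$A_3\ge o_t\,\frac{2\kappa_2\gamma}{\delta}(W_{t+1}-a_0)\ge\frac{2\kappa_2\gamma}{\delta\bar f}\,o_tF_{t+1}\ge0.\tag{12}$$
Since $A_3$ is also bounded, it is at least a constant times $A_3^2$.

Adding the three estimates gives constants $\kappa_3,C_3>0$ such that
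$$\mathbb E_t[F_{t+1}-F_t-n_t]\ge\kappa_3\,\mathbb E_t[\Delta^2+A_2^2+A_3^2]-C_3r_t.\tag{13}$$

It remains to bound the three terms of $\eta_t$. The first is at most $\bar f|\Delta|+|A_2|+A_3$. The second is at most the first plus $o_tF_{t+1}$, and $o_tF_{t+1}=O(A_3)$ by (12). For the third, if $v_t=1$ then (10) shows that $r_t$ or $\mathbb E_t|\Delta|$ is at least $q\lambda'/2$. Thus $v_t=O(r_t+\mathbb E_t\Delta^2)$. Altogether,
$$\mathbb E_t\eta_t^2=O\big(\mathbb E_t[\Delta^2+A_2^2+A_3^2]+r_t\big),$$
and the lemma follows from (13). ∎

*Proof of Proposition 1.* By (7), $F_t\in[0,N]$. Let $\bar r_t=\mathbb Er_t$. The sum $\sum_t\delta^t\bar r_t$ telescopes to $\mathbb EW_0=W^*$ minus the member's actual payoff, which is at most $\epsilon$. So (b) follows from Lemma 4.

For (a), let $m_x=W(\emptyset,x)-V(x+g)$, where $\emptyset$ is the empty record. By (7), $m_x\ge0$ implies $m_{x+1}\ge0$. By Lemma 2, for $0\le x\le\bar x$,
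$$F(W(\emptyset,x))-x-g\ge F'(V(x+g))\,m_x .$$
Average over his initial money and apply (9). This gives (a), since $F'$ lies between two positive constants.

Finally, $\mathcal T$ is finite, so the constants can be chosen to work for all types. ∎
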